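\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand*{\bbN}{\mathbb{N}}
\newcommand*{\bbR}{\mathbb{R}}
\newcommand*{\bbZ}{\mathbb{Z}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\rB}{\mathrm{B}}
\newcommand*{\rL}{\mathrm{L}}
\newcommand*{\D}{\,\mathrm{d}}
\newcommand*{\E}{\mathrm{e}}
\newcommand*{\I}{\mathrm{i}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the density theorem for multivariate nonuniform sampling with derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adcock, Gataric and Hansen gave an explicit density condition under which a bandlimited function on $\bbR^d$ is stably determined by nonuniform samples of its derivatives of order at most $k$, weighted by the moments of a Voronoi partition. They also gave explicit frame bounds. We give a short, self-contained proof of their theorem for all $k$ and $d$, with a slightly weaker density condition and a slightly better lower frame bound. Both frame inequalities follow from pointwise estimates and one elementary lemma on the local maximal function. The decomposition of the frequency domain in the original proof is replaced by an average over a ball. For fixed $d$, the linear growth of the density bound in $k+1$, with constant $1/\E$, then follows from $N!\geq (N/\E)^N$.
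\end{abstract}

\noindent\textbf{AMS:} 42C15, 94A20

\section{Introduction}

This paper concerns the stable recovery of a bandlimited function $f$ of $d$ variables when $f$ and its derivatives up to order $k$ are known at scattered points. Since each point supplies more data as $k$ grows, one expects that the points may be placed further apart. The main theorem of Adcock, Gataric and Hansen \cite[Thm.~3.1]{AGH} makes this quantitative. Our purpose is to give a simpler proof of that theorem, without loss in generality or in any of its constants.

\subsection{Nonuniform sampling and explicit frame bounds}

For samples without derivatives, Beurling \cite{Beurling} found a sharp sufficient condition on the covering radius of a separated set when the spectrum is a ball. See \cite{OU} for symmetric convex spectra. Gr\"ochenig \cite{Groch} obtained explicit frame bounds, and allowed the points to cluster, by weighting each sample with the measure of a cell around it and comparing $f$ with a step function. The dependence of his condition on the dimension was improved in \cite{AGH2}.

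\subsection{Sampling with derivatives}

In one variable, Razafinjatovo \cite{Raz} used piecewise Taylor polynomials to obtain a gap condition that grows linearly in $k+1$. Later univariate work includes gap conditions based on Hermite interpolation \cite{Selvan,SelvanRadha} and sharp conditions in terms of Beurling density \cite{GRS}. In several variables, necessary conditions were found in \cite{GR} and explicit sufficient conditions in \cite{AGH}.

We know of no proof of the multivariate theorem of \cite{AGH} other than the original one, which rests on three lemmas. The first bounds a weighted sum of samples, using a multi-index Taylor series and a Cauchy--Schwarz inequality with a parameter that is then optimized. This bound is exponential in the size of the gaps. The second lemma makes it polynomial: the spectrum is covered by small balls, their number is bounded by a covering estimate, $f$ is split accordingly, and each piece is modulated to the origin. The third lemma estimates the tail of the Taylor series by another optimized Cauchy--Schwarz inequality. The growth of the resulting density bound in $k$ is derived from uniform asymptotics of the incomplete Gamma function.

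\subsection{Main results of the paper}

Theorem \ref{t:main} contains \cite[Thm.~3.1]{AGH}. It holds for every compact spectrum, every norm, and all $k$ and $d$. As in \cite{AGH}, the Voronoi cells that define the weights are taken to partition $\bbR^d$. Corollary \ref{c:growth} gives a sufficient density condition in closed form, from which the linear growth in $k+1$ can be read off.

The proof works with the local maximal function $M_rf(x)=\max_{|y-x|\leq r}|f(y)|$ in place of sums of samples. This has two advantages. First, the maximal function controls a derivative along the whole segment from $x$ to its sampling point, so the ordinary remainder in Taylor's formula can be used and the third lemma is not needed. Second, its radius can be changed, which the gaps of a given sampling set cannot. Averaging over a ball passes from a small radius to a large one at the cost of a ratio of volumes, and this replaces the second lemma. What remains of the first lemma is the triangle inequality.

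The ingredients are classical. The comparison of $f$ with a Taylor polynomial on each cell comes from \cite{Groch,Raz,AGH}, and the Cauchy--Schwarz step that produces the factor $\E^{-d}$ is taken from \cite{AGH}. Combining Taylor series with Bernstein's inequality goes back to Duffin and Schaeffer \cite{DS}, with a dimension-free form in \cite{AGH2}. Local maximal functions are a standard tool in irregular sampling through the work of Feichtinger and Gr\"ochenig \cite{FG}. It is well known that different radii give equivalent norms, much as different apertures do for nontangential maximal functions \cite{FS}. Our contribution is the observation that this equivalence, with its most obvious constant, already gives the full theorem of \cite{AGH}.

\section{Preliminaries}\label{s:pre}

We write $|\cdot|$ for the Euclidean norm of a real or complex vector, $\cB(x,r)$ for the closed Euclidean ball in $\bbR^d$, and $\|\cdot\|$ for the norm of $\rL^2(\bbR^d)$. For $\alpha\in\bbN_0^d$, the symbols $\alpha!$, $x^\alpha$ and $D^\alpha$ have their usual meaning, and $|\alpha|_1=\alpha_1+\dots+\alpha_d$. Distances to sampling points are measured in an arbitrary norm $|\cdot|_*$, and $b$ denotes the least constant with $|x|\leq b|x|_*$ on $\bbR^d$.

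Let $\Omega\subseteq\bbR^d$ be compact and, to avoid trivialities, of positive measure. With $\hat f(\omega)=\int f(x)\E^{-\I\omega\cdot x}\D x$, put
\[
\rB(\Omega)=\{f\in\rL^2(\bbR^d):\operatorname{supp}\hat f\subseteq\Omega\},\qquad m_\Omega=\max_{\omega\in\Omega}|\omega| .
\]
Functions in $\rB(\Omega)$ are entire, and their derivatives again lie in $\rB(\Omega)$.

If $F$ is a finite vector of functions in $\rB(\Omega)$, then $\|F\|$ denotes the $\rL^2$ norm of $|F|$. We write $\nabla^jF$ for the vector of all derivatives $\partial_{l_1}\cdots\partial_{l_j}$, $1\leq l_1,\dots,l_j\leq d$, of all entries of $F$. For $u\in\bbR^d$ we have $\sum_{l_1,\dots,l_j}(u_{l_1}\cdots u_{l_j})^2=|u|^{2j}$. Hence the Cauchy--Schwarz inequality and Parseval's identity give, respectively,
\begin{equation}\label{e:grad}
|(u\cdot\nabla)^jF|\leq|u|^j\,|\nabla^jF|,\qquad \|\nabla^jF\|\leq m_\Omega^j\|F\| .
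\end{equation}
Each $D^\alpha$ with $|\alpha|_1=j$ occurs $j!/\alpha!$ times among the $\partial_{l_1}\cdots\partial_{l_j}$, so
\begin{equation}\label{e:count}
\frac{(u\cdot\nabla)^jf}{j!}=\sum_{|\alpha|_1=j}\frac{u^\alpha D^\alpha f}{\alpha!},\qquad
\frac{|\nabla^jf|^2}{j!}=\sum_{|\alpha|_1=j}\frac{|D^\alpha f|^2}{\alpha!}.
\end{equation}

\section{Nonuniform sampling with derivatives}

Let $\{x_n\}_{n\in I}\subseteq\bbR^d$ be a countable set with density
\[
\delta=\sup_{x\in\bbR^d}\inf_{n\in I}|x-x_n|_*\in(0,\infty).
\]
Its Voronoi cells and the associated weights are
\begin{equation}\label{e:weights}
V_n=\{x:|x-x_n|_*\leq|x-x_l|_*\ \ \forall l\in I\},\qquad
\mu_{n,\alpha}=\frac1{\alpha!}\int_{V_n}(x-x_n)^{2\alpha}\D x .
\end{equation}
As in \cite{AGH}, the cells are understood to partition $\bbR^d$ up to a null set. If several cells overlap, the overlap is assigned to the first of them in some enumeration of $I$ (see Remark \ref{r:cells}). The only other property of the cells that we use is
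\begin{equation}\label{e:near}
|x-x_n|\leq b\delta,\qquad x\in V_n .
\end{equation}
Given $k\in\bbN_0$, we seek $A,B>0$ such that
\begin{equation}\label{e:frame}
A\|f\|^2\leq\sum_{n\in I}\sum_{|\alpha|_1\leq k}\mu_{n,\alpha}|D^\alpha f(x_n)|^2\leq B\|f\|^2,\qquad\forall f\in\rB(\Omega).
\end{equation}
Let $\Phi_\Omega$ be the inverse Fourier transform of the indicator function of $\Omega$. By Parseval's identity, $D^\alpha f(x_n)=(-1)^{|\alpha|_1}\langle f,D^\alpha\Phi_\Omega(\cdot-x_n)\rangle$. Thus \eqref{e:frame} says exactly that
\begin{equation}\label{e:system}
\left\{\sqrt{\mu_{n,\alpha}}\,D^\alpha\Phi_\Omega(\cdot-x_n):n\in I,\ |\alpha|_1\leq k\right\}
\end{equation}
is a frame for $\rB(\Omega)$ with bounds $A$ and $B$.

\subsection{The density theorem}

For $z>0$, our estimates involve the functions
\begin{equation}\label{e:K}
K_d(z)=\min\Big\{\E^z,\ \inf_{\sigma>0}(1+\sigma)^{d/2}\E^{z/\sigma}\Big\},\qquad
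\theta_{k,d}(z)=K_d(z)\,\frac{z^{k+1}}{(k+1)!}.
\end{equation}
The theorem of \cite{AGH} is expressed through
\[
h_k(z)=\E^zR_k(z),\qquad g_{k,d}(z)=\big(1+2\sigma_d^*(z)\big)^{d/2}\,\E^{z/\sigma_d^*(z)}R_k(z),
\]
where $R_k(z)=\sum_{j>k}z^j/j!$ and $\sigma_d^*(z)=\big(z+\sqrt{z(d+z)}\big)/d$. Both $h_k$ and $g_{k,d}$ are increasing bijections of $(0,\infty)$; note that $z/\sigma_d^*(z)=d/(1+\sqrt{1+d/z})$ is increasing. Their inverses are denoted by $H_k$ and $G_{k,d}$.

\begin{theorem}\label{t:main}
Let $d\geq1$ and $k\geq0$, let the weights be given by \eqref{e:weights} with cells that partition $\bbR^d$, and put $z=m_\Omega b\delta$.
\begin{itemize}
\item[$(a)$] If $\theta_{k,d}(z)<1$, then \eqref{e:frame} holds with
\[
A=\E^{-d}\big(1-\theta_{k,d}(z)\big)^2,\qquad B=\exp(2z+z^2).
\]
\item[$(b)$] In particular, if
\[
\delta<\frac{C(k,d)}{m_\Omega b},\qquad C(k,d)=\max\{H_k(1),G_{k,d}(1)\},
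\]
then \eqref{e:frame} holds with
\[
A\geq\E^{-d}\big(1-\min\{h_k(z),g_{k,d}(z)\}\big)^2>0,\qquad B\leq\exp(2z+z^2).
\]
\end{itemize}
In either case, \eqref{e:system} is a frame for $\rB(\Omega)$ with bounds $A$ and $B$.
\end{theorem}

Part $(b)$ is \cite[Thm.~3.1]{AGH}. The proof is given in \S\ref{ss:proof}. We first describe the densities that the theorem allows.

\subsection{Dependence on $k$ and $d$}

Let $W(1/\E)\approx0.2785$ be the positive solution of $w\E^w=1/\E$.

\begin{corollary}\label{c:growth}
In the setting of Theorem \ref{t:main}, put $N=k+1$ and suppose that
\begin{equation}\label{e:explicit}
\delta<\frac{N}{m_\Omega b}\,\max\left\{W(1/\E),\ \frac1\E\Big(\E+\frac{2N}d\Big)^{-d/(2N)}\right\}.
\end{equation}
Then $\theta_{k,d}(z)<1$, so \eqref{e:system} is a frame with the bounds in part $(a)$.
\end{corollary}

\begin{proof}
Since $N!\geq(N/\E)^N$, we have $\theta_{k,d}(z)\leq K_d(z)(\E z/N)^N$. If $z/N<W(1/\E)$, this is less than $1$ because $K_d(z)\leq\E^z$. If $z/N$ is less than the second entry of the maximum, then $\E z<N$, and the choice $\sigma=2z/d$ gives
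\[
K_d(z)\leq(\E+2\E z/d)^{d/2}\leq(\E+2N/d)^{d/2}<(\E z/N)^{-N}.\qedhere
\]
\end{proof}

The first entry of the maximum in \eqref{e:explicit} does not depend on the dimension. The second tends to $1/\E$ as $k/d\to\infty$. For fixed $d$, the sufficient bound \eqref{e:explicit} is therefore asymptotic to $(k+1)/(\E\,m_\Omega b)$, which is the rate found in \cite{AGH}.

\begin{remark}\label{r:cells}
The partition convention is also used in the proof in \textnormal{\cite{AGH}}, and it cannot be dropped. Consider the maximum norm on $\bbR^2$ and the points $\epsilon\bbZ\times2\delta\bbZ$, where $0<\epsilon\leq2\delta$. If ties are not broken, every cell contains a translate of $\{(s,t):|s|\leq|t|\leq\delta\}$, so $\mu_{n,0}\geq2\delta^2$. The sum in \eqref{e:frame} then tends to infinity as $\epsilon\to0$ whenever $f(0)\neq0$.
\end{remark}

\subsection{Proof of Theorem \ref{t:main}}\label{ss:proof}

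For $r>0$, the local maximal function of a continuous vector-valued function $F$ is the continuous function
\[
M_rF(x)=\max_{y\in\cB(x,r)}|F(y)| .
\]

\begin{lemma}\label{l:max}
If $F$ is a finite vector of functions in $\rB(\Omega)$ and $\rho>0$, then
\[
\|M_\rho F\|\leq K_d(m_\Omega\rho)\,\|F\| .
\]
\end{lemma}

\begin{proof}
Let $r>0$. The Taylor series $F(x+u)=\sum_{j\geq0}(u\cdot\nabla)^jF(x)/j!$ and \eqref{e:grad} give
\begin{equation}\label{e:exp}
\|M_rF\|\leq\sum_{j\geq0}\frac{r^j}{j!}\|\nabla^jF\|\leq\E^{m_\Omega r}\|F\| .
\end{equation}
With $r=\rho$, this is the first bound in the definition of $K_d$.

For the second, fix $x$ and choose $y\in\cB(x,\rho)$ with $|F(y)|=M_\rho F(x)$. Then $M_rF\geq|F(y)|$ throughout $\cB(y,r)$, and this ball lies in $\cB(x,\rho+r)$. Hence
\[
\operatorname{meas}(\cB(0,r))\,M_\rho F(x)^2\leq\int_{\cB(0,\rho+r)}M_rF(x+v)^2\D v .
\]
Integrating in $x$ gives $\|M_\rho F\|\leq(1+\rho/r)^{d/2}\|M_rF\|$. Now take $r=\rho/\sigma$ and apply \eqref{e:exp}.
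\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $f\in\rB(\Omega)$ and $\rho=b\delta$, so that $z=m_\Omega\rho$. Lemma \ref{l:max} applied to $F=\nabla^jf$, together with \eqref{e:grad}, gives
\begin{equation}\label{e:key}
\rho^j\,\|M_\rho\nabla^jf\|\leq K_d(z)\,z^j\|f\|,\qquad j\geq0 .
\end{equation}
The sum in \eqref{e:frame} equals $\|Q\|^2$, where $Q\geq0$ is defined by
\[
Q(x)^2=\sum_{|\alpha|_1\leq k}\frac{|u^\alpha D^\alpha f(x_n)|^2}{\alpha!},\qquad x\in V_n,\quad u=x-x_n .
\]
By \eqref{e:near} we have $|u|\leq\rho$, so the segment from $x_n$ to $x$ lies in $\cB(x,\rho)$.

\emph{Lower bound.} By Taylor's formula and \eqref{e:count}, for $x\in V_n$,
\[
f(x)=\sum_{|\alpha|_1\leq k}\frac{u^\alpha D^\alpha f(x_n)}{\alpha!}
+\int_0^1\frac{(1-t)^k}{k!}\big((u\cdot\nabla)^{k+1}f\big)(x_n+tu)\D t .
\]
We bound the sum by the Cauchy--Schwarz inequality, using $\sum_{\alpha\in\bbN_0^d}1/\alpha!=\E^d$, and the integral by \eqref{e:grad}. This yields
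\[
|f(x)|\leq\E^{d/2}Q(x)+\frac{\rho^{k+1}}{(k+1)!}\,M_\rho\nabla^{k+1}f(x).
\]
Taking norms and using \eqref{e:key}, we obtain $\|f\|\leq\E^{d/2}\|Q\|+\theta_{k,d}(z)\|f\|$. This is the lower bound in $(a)$.

\emph{Upper bound.} Since $|u^\alpha|\leq\rho^{|\alpha|_1}$, \eqref{e:count} shows that, for $x\in V_n$,
\[
Q(x)^2\leq\sum_{j=0}^k\frac{\rho^{2j}}{j!}|\nabla^jf(x_n)|^2\leq\sum_{j=0}^k\frac{\rho^{2j}}{j!}\big(M_\rho\nabla^jf(x)\big)^2 .
\]
Integrating and using \eqref{e:key}, we obtain $\|Q\|^2\leq K_d(z)^2\E^{z^2}\|f\|^2\leq\E^{2z+z^2}\|f\|^2$. This proves $(a)$.

Finally, the hypothesis of $(b)$ means that $\min\{h_k(z),g_{k,d}(z)\}<1$. Since $z^{k+1}/(k+1)!<R_k(z)$, taking $\sigma=\sigma_d^*(z)$ in \eqref{e:K} shows that $\theta_{k,d}(z)<\min\{h_k(z),g_{k,d}(z)\}$. Thus $(b)$ follows from $(a)$.
\end{proof}

\section{Conclusions}

The multivariate density theorem of \cite{AGH}, with both of its density bounds and both of its frame bounds, follows from Taylor's formula and a comparison of local maximal functions at two radii. The argument applies unchanged to any measurable partition that satisfies \eqref{e:near}. We do not claim that the resulting density condition is sharp. In particular, we have not improved the asymptotic constant $1/\E$, which comes from the factor $z^{k+1}/(k+1)!$ in Taylor's remainder.

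\end{document}
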